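# Random Features Can Survive the Escape from the Origin in Deep Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep homogeneous networks with small initialization are observed to become sparse before they leave the origin, and Kumar and Haupt proved that this sparsity persists until the first saddle point. This paper asks how much sparsity has to be there. For the activation $\max(0,t)^p$ with $p\ge2$, a locally optimal escape direction uses exactly one neuron of the last hidden layer. We show that no other layer has to lose a neuron, or even change its features. A given training set can be enlarged so that gradient flow reaches the first saddle point with its random initial features almost unchanged. The added examples alter the loss arbitrarily little on a prescribed ball, up to a constant, and they depend neither on the initial weights drawn nor on their scale. The result holds with high probability for tapering networks of any depth. It yields a nearly complete description of the possible first saddle points of three-layer networks, and it has an analogue for ReLU networks.

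## 1. Introduction

Small initialization is associated with feature learning and simple solutions. For homogeneous networks there is a precise account of how this begins. While the weights are small, they align with a Karush–Kuhn–Tucker (KKT) point of the *Neural Correlation Function* (NCF) (Kumar and Haupt, 2025a). They then follow a limiting path to a first saddle point, and neurons that are inactive at the KKT point stay inactive along that path (Kumar and Haupt, 2025b).

This account does not say that any neuron *is* inactive. The evidence for that is experimental. With activations of degree at least two, a single neuron usually survives in each layer, and the Neuron Pursuit algorithm (Kumar and Haupt, 2025c) starts from such a network. We ask the inverse question: **which networks can be the first saddle point, and how much of the random initialization must the escape erase?**

**Our contributions.**

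- **Forced sparsity.** At a positive local maximizer of the constrained NCF, the last hidden layer has one active neuron. If all labels have the same sign, so does every hidden layer (Lemma 1).
- **Frozen features.** Our main result, Theorem 4, constructs one data set that works for most admissible initial directions and all small scales. The first saddle point is then close to the least-squares fit by a single last-layer feature *of the initial network*. All earlier layers remain dense and of full rank.
- **Consequences.** Corollary 11 describes the possible first saddle points. Theorem 12 freezes, for all time, the features of deep ReLU networks whose last hidden layer has width one.

These are worst-case results about the data, and we do not bound the number of added examples. The proof uses the kink of the activation, so it does not cover monomial activations.

### 1.1 Related Works

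Alignment in two-layer ReLU networks was studied by Maennel et al. (2018) and Boursier and Flammarion (2025). Zhang et al. (2025) analyze the winner-take-all competition between units in two-layer quadratic models; Lemma 1 is a static form of this familiar effect. For deep networks, Kumar and Haupt (2025a) characterize rank-one KKT points and ask why training finds them.

The closest result is that of Bantzis et al. (2026). They prove a low-rank bias for *optimal* escape directions of deep ReLU networks. They also give eight points on a circle, with alternating labels, for which a rank-two direction beats every rank-one direction, and they observe numerically that training can find it. We borrow the idea of alternating labels. Our result gives full rank at any depth and proves that gradient flow selects it from random initialization.

Pinning by an oscillating energy is known from the theory of wiggly energies (Abeyaratne et al., 1996; Menon, 2002). There the oscillation is part of the model. Here it must be produced by data, and it must pin every direction at an unknown initial point. The recovery of weights from kinks comes from work on identifiability (Rolnick and Kording, 2020; Phuong and Lampert, 2020; Grigsby et al., 2023). We combine these ideas with a transcendence theorem of Ax (1971).

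### 1.2 Organization

Section 2 fixes the setting. Section 3 states the main theorem and derives it from six lemmata. Section 4 gives its implications, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Preliminaries and Problem Setup

**Networks.** Fix $D\ge2$ hidden layers of widths $n_1,\dots,n_D$ and an input dimension $n_0=d\ge2$. Let $\sigma(t)=\max(0,t)^p$, where $p\ge2$ is an integer unless stated otherwise. For $w=(W_1,\dots,W_D,v)$, put
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad \mathcal H(x;w)=v^\top h_D .$$
Then $\mathcal H$ is positively homogeneous in $w$ of degree $L=1+p+\dots+p^D$.

We call the neurons of layer $D$ *top neurons*. A neuron is *active* if one of its incoming or outgoing weights is nonzero. Setting the weights of all top neurons except the $k$-th to zero gives the *subnetwork* $w^{(k)}$, which we also view as a network with $n_D=1$.

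With $W_{D+1}=v^\top$, let
$$b_{l,j}(w)=\|W_l[j,:]\|^2-p\|W_{l+1}[:,j]\|^2 .$$
We call $w$ *balanced* if $b(w)=0$. Multiplying the incoming weights of a neuron by $e^t$ and its outgoing weights by $e^{-pt}$ preserves $\mathcal H$. This *rescaling* is generated by $\nabla b_{l,j}/2$, so the gradient flow of any function of the outputs conserves $b$ (cf. Du et al., 2018).

**Training setup.** We use the square loss
$$\mathcal L(w)=\tfrac12\sum_i(\mathcal H(x_i;w)-y_i)^2=\mathcal L(0)-\mathcal N(w)+\mathcal Q(w),$$
where $\mathcal N=\sum_iy_i\mathcal H(x_i;\cdot)$ is the NCF and $\mathcal Q=\frac12\sum_i\mathcal H(x_i;\cdot)^2$. The solution of $\dot w=-\nabla\mathcal L(w)$ from $\delta w_0$, with $\|w_0\|=1$, is $\psi(t,\delta w_0)$. We will enlarge a given *base* data set, whose functions are denoted by $\mathcal L_0,\mathcal N_0,\mathcal Q_0$.

**Escape from the origin.** A *KKT point* $w_*$ is a critical point of $\mathcal N$ on the unit sphere. It is *positive* if $\mathcal N(w_*)>0$. It is *second-order* if $\mathcal N$ is $C^2$ near it and the Hessian on the sphere is negative definite. Its stable set $\mathcal S(w_*)$ consists of the unit vectors from which $\dot w=\nabla\mathcal N(w)$ converges to $w_*$ in direction.

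An *escape path* of $w_0$ is a nonzero locally uniform limit $\mathbf p$ of trajectories $\psi(T_m+\cdot,\delta_mw_0)$, with $\delta_m\to0$ and $T_m\to\infty$, such that $\mathbf p(t)\to0$ as $t\to-\infty$. Its limit $\mathbf p^*$ as $t\to\infty$, when it exists, is a *first saddle point*. Here "saddle point" means any stationary point.

Kumar and Haupt (2025b) treat $w_0\in\mathcal S(w_*)$ with $w_*$ positive and second-order. They show that the shifted trajectories converge to an escape path that depends only on $w_*$. On this *limiting path*, $\mathcal L(\mathbf p(0))<\mathcal L(0)$, and neurons inactive at $w_*$ remain inactive.

**Shapes.** Let $\Omega$ be the set where no row of $W_1,\dots,W_D$ vanishes. On $\Omega$ there is a unique factorization
$$W_l=R_lU_lR_{l-1}^{-p},\qquad R_0=I,$$
where $R_l$ is positive diagonal and $U_l$ has unit rows. We call $u=\pi(w)=(U_1,\dots,U_D)$ the *shape* of $w$. It lies in a product of spheres, and it determines the function computed by each hidden neuron up to a positive factor. The variables $(u,R,v)$ are analytic coordinates on $\Omega$, and
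$$\mathcal H(x;w)=\sum_kc_k\,h_{D,k}(x;u),\qquad c_k=v_k\rho_k^p,\qquad \rho_k=R_D[k,k]. \tag{1}$$
In particular, $\mathcal N_0=\sum_kc_kg_k(u)$, where $g_k(u)=\sum_iy_ih_{D,k}(x_i;u)$ is a sum over the base data. We write $\pi_k(w)$ for the shape of the subnetwork $w^{(k)}$.

Consider a subnetwork with no zero entry, and fix its shape and $c_k$. Then $\|w\|^2$ is a sum of exponentials of linear forms in $\log R$. It has positive definite Hessian and gradient $2b$. It is also coercive: a bound on the weights bounds the scales above, starting from the first layer, and below, starting from $v_k=c_k\rho_k^{-p}$. Hence there is exactly one balanced rescaling, and it depends continuously on the shape and on $c_k$.

So if $w$ has no zero entry and $g_k\neq0$, we may define $q_k(w)$ as the balanced subnetwork of shape $\pi_k(w)$ whose coefficient $c_k$ minimizes $\mathcal L_0$. It computes the least-squares fit to the base data by the single feature $h_{D,k}(\cdot;w)$.

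**Two standard facts.** Bounded gradient trajectories of $C^1$ semialgebraic functions converge to critical points, as do precompact trajectories of analytic gradient flows on manifolds (Łojasiewicz's theorem; see Kurdyka, 1998). For gradient ascent on a $C^2$ function, the initial points that converge to a critical point with a positive Hessian eigenvalue form a null set (the center-stable manifold theorem; see Lee et al., 2019).

## 3. Sparsity and Features at the First Saddle Point

### 3.1 Forced Sparsity

**Lemma 1.** *Let $w_*$ be a local maximizer of $\mathcal N$ on the unit sphere, with $\mathcal N(w_*)>0$. Then exactly one top neuron is active. If all labels have the same sign, exactly one neuron is active in each hidden layer.*

*Proof.* Every layer has an active neuron, since $\mathcal N(w_*)\ne0$. Fix a layer $l$, and let $m_j$ be the total squared norm of the weights of its $j$-th neuron. Multiplying these weights by $t>0$ multiplies the neuron's contribution to the next layer by $t^{p+1}$. Let $\Psi$ be the NCF as a function of the multipliers of these contributions. The KKT condition gives $(p+1)\partial_j\Psi(\mathbf 1)=L\mathcal N(w_*)m_j$.

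Suppose that $\Psi$ is convex and $m_1,m_2>0$. Transfer a small amount $t$ of squared norm from neuron 2 to neuron 1. The multipliers become $(1+t/m_1)^{(p+1)/2}$ and $(1-t/m_2)^{(p+1)/2}$. By convexity and the strict Bernoulli inequality, $\Psi$ increases strictly, which is a contradiction.

For $l=D$, $\Psi$ is linear. If the labels have one sign, we proceed by downward induction. When each layer above $l$ has one active neuron, $\Psi$ is a nonnegative combination of functions $\max(0,\text{linear})^{p^{D-l}}$, and so is convex. ∎

### 3.2 Frozen Features

The main result applies to networks whose kinks determine their shape to first order.

**Definition 2.** An input $x$ is a *$k$-kink* of $w\in\Omega$ at neuron $(l,j)$ if $z_{l,j}(x)=0$, all other pre-activations are nonzero, $\nabla_xz_{l,j}(x)\ne0$, and one of the following holds:

- $(l,j)=(D,k)$;
- $l<D$, $z_{D,k'}(x)<0$ for all $k'\ne k$, and $\partial h_{D,k}/\partial h_{l,j}\neq0$ at $x$.

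We call $w$ *rigid* if, for every $k$, the differentials $d_uz_{l,j}(x;u)$ at its $k$-kinks span the cotangent space at $u=\pi_k(w)$. A rigid unit vector $w$ is *admissible* if $\mathcal N_0(w)>0$, or if $\mathcal N_0(w)<0$ and all $b_{l,j}(w)>0$. The set of admissible vectors is $\mathcal A$.

Kinks persist under perturbation by the implicit function theorem, so $\mathcal A$ is open. The sign conditions ensure that escape takes place. The next lemma shows that $\mathcal A$ is large.

**Lemma 3.** *Let $w_0$ be uniform on the unit sphere.*

*(a) Let $p\ge1$, $d\ge n_1$, and $n_{l-1}\ge(p+2)n_l$ for $2\le l\le D$. Then, for constants $C,c>0$ depending only on $p$,*
$$\mathbb P(\mathcal A)\ge1-Ce^{-cn_{D-1}}-\mathbb P(\mathcal N_0(w_0)=0).$$

*(b) Let $p\geq2$, $D=2$ and $d\ge n_1$. Almost every $w_0$ for which each row of $W_2$ has at least two entries of each sign is rigid.*

*In any architecture, $\mathbb P(\mathcal N_0(w_0)=0)\le\sum_{l=1}^D2^{-n_l}$ if the base labels are positive and some base input is nonzero.*

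**Theorem 4.** *Fix base data, an absolutely continuous law $\mathbb P$ on the unit sphere, and $\epsilon>0$. One can add finitely many examples, with labels $\pm1$ and inputs of norm at most $\epsilon$, such that*
$$\big|\mathcal L(w)-\mathcal L(0)-\mathcal L_0(w)+\mathcal L_0(0)\big|\le\epsilon\qquad\text{for }\|w\|\le1/\epsilon, \tag{2}$$
*and such that the following holds for all $w_0$ in a set of probability at least $\mathbb P(\mathcal A)-\epsilon$. There is a top neuron $k$ for which, with $q=q_k(w_0)$:*

1. *We have $w_0\in\mathcal S(w_*)$ for a positive KKT point $w_*$ within $\epsilon$ of $q/\|q\|$. If $p\ge3$, then $w_*$ is second-order.*
2. *There are $r_0,C>0$ such that, for all small $\delta$, the norm of $w(t)=\psi(t,\delta w_0)$ reaches $r_0$ at a first time $T_\delta$, and*
$$\|\pi_k(w(t))-\pi_k(w_0)\|\le\epsilon,\qquad\|w(t)-w(t)^{(k)}\|\le C\delta$$
*for $0\le t\le T_\delta+\delta^{1-p}/C$. If $n_D=1$, this holds for all $t\ge0$.*
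3. *Escape paths exist, and each converges to a first saddle point $\mathbf p^*$ with $\|\mathbf p^*-q\|\le\epsilon$.*
4. *At $w_*$ and at $\mathbf p^*$, the only active top neuron is $k$. The matrices $W_1,\dots,W_{D-1}$ have full rank and no zero entry.*

The data set is fixed before $w_0$ is drawn and before $\delta$ tends to zero. The weights then grow by an unbounded factor, yet every neuron below the top layer keeps computing nearly a multiple of its initial function.

The contrast with Lemma 1 is sharpest for positive base labels. Every second-order escape of the base problem uses one neuron per layer. After a change of the loss as small as (2), a large tapering network keeps every neuron of its first $D-1$ hidden layers with probability close to one. Tapering is not essential. For $d=n_1=n_2=20$, Lemma 3(b) and the symmetry $v\mapsto-v$ give $\mathbb P(\mathcal A)>0.499$.

#### 3.2.1 Proof Outline of Theorem 4

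The added examples make the NCF rough in the shape variables and leave it almost unchanged in the scales. Gradient flow has a bounded energy budget, so it can move only the scales.

**The added examples.** Choose a compact $\mathcal K\subset\mathcal A$ with $\mathbb P(\mathcal A\setminus\mathcal K)<\epsilon/2$. At each point of $\mathcal K$, finitely many kinks witness rigidity. Through each of them, take a segment transversal to the zero set of the corresponding neuron. The same segments work for nearby weights. By compactness, finitely many segments suffice: for every $w\in\mathcal K$, their middle halves cross such a witnessing family transversally.

Parametrize these segments affinely by $x(\tau)$, where $\tau$ ranges over a bounded union $I$ of finitely many disjoint open intervals. Let $\chi\in C_c^\infty(I)$ equal one on the middle halves. For a polynomial $\varphi$ with $\varphi'>0$ on $\bar I$, to be chosen in Lemma 6, define
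$$V_\lambda(w)=\lambda^{p+1/2}\int_I\chi(\tau)\cos(\lambda\varphi(\tau))\,\mathcal H(x(\tau);w)\,d\tau .$$
By (1), $V_\lambda$ is also a function of $(u,c)$. Call an enlargement of the base data a *$\lambda$-extension* if $\mathcal N-\mathcal N_0-V_\lambda$ and $\mathcal Q-\mathcal Q_0$ have Lipschitz constants less than $1/\lambda$ on the unit ball. From now on, constants do not depend on $\lambda$.

**Lemma 5.** *On the unit ball, $|V_\lambda|\le C\lambda^{-1/2}$, and $V_\lambda$ is $C\lambda^{1/2}$-Lipschitz. For every $\lambda\ge1$ there is a $\lambda$-extension whose added labels are $\pm1$ and whose added inputs are arbitrarily small.*

The central step shows that every path that changes the shape must cross steep slopes of $V_\lambda$.

**Lemma 6.** *One can choose $\varphi$ so that the following holds for almost every $w_0\in\mathcal K$, both for the network and for each of its subnetworks. The shape of $w_0$ has a neighborhood $\mathcal O$ with this property. If $u_1\in\mathcal O$ and $c_1$ has no zero entry, there are a neighborhood of $(u_1,c_1)$ and $\eta>0$ such that, for large $\lambda$, every absolutely continuous path $(u(s),c(s))$ in that neighborhood satisfies*
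$$\|u(s_2)-u(s_1)\|\le\frac1{\eta\lambda}+\frac1{\eta\sqrt\lambda}\int_{s_1}^{s_2}\big(\|\partial_uV_\lambda\|-\eta\sqrt\lambda\big)_+\|u'\|\,ds. \tag{3}$$

**The limiting dynamics.** Write $w=r\theta$ with $\|\theta\|=1$. Put $\mu=r^L$, and let a prime denote the derivative in the time $s$ given by $ds=r^{L-2}dt$. With $\mathcal N$ and $\mathcal Q$ evaluated at $\theta$, gradient flow becomes
$$\theta'=(I-\theta\theta^\top)(\nabla\mathcal N-\mu\nabla\mathcal Q),\qquad \mu'=L^2\mu(\mathcal N-2\mu\mathcal Q),\qquad\mu(0)=\delta^L. \tag{4}$$
We allow $\delta=0$, which gives the direction of the NCF flow. The energy $E=\mathcal N-\mu\mathcal Q$ satisfies
$$E'=\|\theta'\|^2-\mu'\mathcal Q,\qquad(\mu E)'\ge\mu\|\theta'\|^2,\qquad \mu E=\mathcal L(0)-\mathcal L(w). \tag{5}$$

Let $M=\pi^{-1}(\pi(w_0))$. The *constrained flow* $\bar\theta$ is gradient ascent of $\mathcal N_0$ on the unit vectors of $M$, in the induced metric, started at $w_0$.

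**Lemma 7.** *For almost every $w_0\in\mathcal A$, the constrained flow exists for all $s\ge0$ and converges to $\bar w=q_k(w_0)/\|q_k(w_0)\|$ for some $k$.*

Call $w_0\in\mathcal K$ *typical* if Lemmata 6 and 7 apply to it, its matrices have full rank, it has no zero entry, and each $g_j$ is either nonzero at $\pi(w_0)$ or zero near it. Since $g_j$ is semialgebraic, almost every $w_0\in\mathcal K$ is typical.

In the next two lemmata, fix a typical $w_0$. Consider any sequence of $\lambda$-extensions with $\lambda\to\infty$, together with solutions of (4) for which $\theta(0)\to w_0$ and $\delta\to0$, $\delta\ge0$.

**Lemma 8.** *On bounded intervals of $s$, $\theta\to\bar\theta$ and $\mu\to0$ uniformly.*

**Lemma 9.** *Let $B$ be a sufficiently small closed spherical cap centered at $\bar w$. There are $S,r_0,C>0$, depending only on $w_0$ and $B$, such that the following holds far enough along the sequence.*

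*(a) If $\delta=0$, then $\theta(s)\in B$ for $s\ge S$, and $\theta-\theta^{(k)}\to0$ as $s\to\infty$.*

*(b) If $\delta>0$, then $r\le C\delta$ until $s=S$. After that, $\dot r\ge r^{L-1}/C$ until the first time $T_\delta$ at which $r=r_0$, and at that time $\mathcal L\le\mathcal L(0)-1/C$. From $s=S$ until $t=T_\delta+\delta^{1-p}/C$, or forever if $n_D=1$, we have $\theta\in B$, $r\le C$ and $\|w-w^{(k)}\|\le C\delta$.*

**Lemma 10.** *Let $p\ge3$, let $w_0$ be typical, and let $B$ be a sufficiently small cap centered at $\bar w$. There is a finite set of inputs with the following property. For every finite set $\{x_i\}$ containing it, every NCF $\mathcal N$, and almost every $\gamma$, all positive KKT points $w=w^{(k)}\in B$ of $\mathcal N+\sum_i\gamma_i\mathcal H(x_i;\cdot)$ have nonsingular Hessian on the sphere.*

**Proof of Theorem 4.** For each typical $w_0$, choose a cap $B$ small enough for Lemmata 9 and 10. Shrink it further so that, for $\theta\in B$:

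- the subnetwork $\theta^{(k)}$ has no zero entry, and its matrices have full rank;
- $\|\theta-\bar w\|<\epsilon/3$ and $\|\pi_k(\theta)-\pi_k(w_0)\|<\epsilon/3$;
- $(\mathcal N_0(\theta)/2\mathcal Q_0(\theta))^{1/L}\theta$ is within $\epsilon/3$ of $q_k(w_0)$, which is its value at $\bar w$.

Lemmata 8 and 9 hold along every sequence. Hence, for all large $\lambda$, all $\lambda$-extensions, all small $\delta$ and all initial directions in some neighborhood of $w_0$, the conclusions of Lemma 9 hold and $\pi_k(\theta)$ stays within $\epsilon/3$ of $\pi_k(w_0)$ on $[0,S]$. Shrink this neighborhood so that $\pi_k$, $q_k$ and $q_k/\|q_k\|$ vary on it by less than $\epsilon/3$.

Finitely many such neighborhoods cover $\mathcal K$ up to probability $\epsilon/2$. Take $\lambda$ large enough for all of them, and take the $\lambda$-extension of Lemma 5. For large $\lambda$, (2) follows from Lemma 5 and homogeneity. Part 2 is now immediate.

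For $\delta=0$, $\theta$ converges to a positive KKT point $w_*=w_*^{(k)}\in B$. If $p\ge3$, we also add the terms of Lemma 10, for all the chosen caps at once, with a small generic $\gamma$. Realized by examples as in the proof of Lemma 5, they leave the data a $\lambda$-extension. The possible limits $w_*$ are then nondegenerate, and those that are not local maxima attract only a null set. This proves part 1.

By Lemma 9(b), $r(T_\delta-t)\le C'(\delta+t^{-1/(L-2)})$ for $0<t\le T_\delta$. Also $T_\delta\to\infty$, because the origin is an equilibrium. Thus $\psi(T_\delta+\cdot,\delta w_0)$ has subsequential limits, and they are escape paths.

Conversely, for any escape path, $T_m-T_{\delta_m}$ is bounded. Divergence to $-\infty$ would give $\mathbf p=0$. Divergence to $+\infty$ would give $\mathcal L(\mathbf p(t))\le\mathcal L(0)-1/C$ for all $t$, contradicting $\mathbf p(-\infty)=0$.

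So every escape path is bounded, satisfies $\mathbf p=\mathbf p^{(k)}$, and has direction in $B$. It converges to a nonzero critical point $\mathbf p^*=r\theta$. Radial stationarity gives $r^L=\mathcal N(\theta)/2\mathcal Q(\theta)$. For large $\lambda$, parts 3 and 4 follow from the choice of $B$. ∎

## 4. Implications for First Saddle Points and ReLU Networks

We first return to the inverse question. For a fixed architecture, let $\mathcal F$ be the set of finite endpoints of limiting paths, over all data sets and all positive second-order KKT points.

**Corollary 11.** *Let $p\ge3$. Every element of $\mathcal F$ is balanced and has exactly one active top neuron. Conversely, a balanced network $q$ with exactly one active top neuron lies in the closure of $\mathcal F$ in each of these cases:*

*(a) its subnetwork is rigid and has no zero entry;*

*(b) $D=2$, $d\ge n_1$, and at least four first-layer neurons of $q$ are inactive.*

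For three-layer networks with $d\geq n_1$, the two necessary conditions are therefore the only ones, up to approximation and four spare neurons.

Next let $p=1$. Gradient flow now means an absolutely continuous solution of $\dot w\in-\partial\mathcal L(w)$, where $\partial$ is the Clarke subdifferential. Definition 2 and Lemma 3(a) apply unchanged.

**Theorem 12.** *Let $p=1$ and $n_D=1$. Given base data, an absolutely continuous law $\mathbb P$ and $\epsilon>0$, one can add examples as in Theorem 4, satisfying (2), such that the following holds for $w_0$ in a set of probability at least $\mathbb P(\mathcal A)-\epsilon$. For all small $\delta$, every solution from $\delta w_0$ satisfies*
$$\sup_{t\ge0}\|\pi(w(t))-\pi(w_0)\|\le\epsilon,\qquad\limsup_{t\to\infty}\|w(t)-q_1(w_0)\|\le\epsilon .$$

Thus a deep ReLU network with arbitrarily small initialization can behave as a random-feature model throughout training. This is consistent with the low-rank theorem of Bantzis et al. (2026), which concerns globally optimal escape directions.

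## 5. Conclusion and Future Directions

Under the second-order condition, small initialization forces the last hidden layer to collapse to one neuron. It need not make the earlier layers sparse, lower their rank, or change their features. An explanation of the sparsity seen in experiments must therefore use a property of the data, and closeness of the loss to a well-behaved one in the sense of (2) is not enough.

Three questions remain open. How many examples does freezing require? Does it persist past the first plateau when $n_D>1$? And does Theorem 12 hold with several top neurons?

---

**Organization of the Appendix.** Appendix A proves two lemmata about trigonometric sums. Appendices B and C contain the proofs omitted from Sections 3 and 4.

## Appendix A. Key Lemmata

Products and cosines of vectors are taken entrywise. For $\Gamma\subset\{1,\dots,m\}$, let $\mathbb R^\Gamma\subset\mathbb R^m$ be the coordinate subspace, and write $X_\Gamma=X\cap\mathbb R^\Gamma$.

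Call a subspace $X\subset\mathbb R^m$ *non-resonant* if $X_\Gamma+Y=\mathbb R^\Gamma$ whenever $Y\subset\mathbb R^\Gamma$ is a subspace defined over $\mathbb Q$ and $X\cap Y$ contains a vector with support exactly $\Gamma$.

**Lemma 13.** *For every subspace $X$, the subspace $\omega X$ is non-resonant for almost every $\omega\in(0,\infty)^m$.*

*Proof.* Fix $\Gamma$ and $Y$; there are countably many choices. Consider the map $(\xi,y)\mapsto y/\xi\in\mathbb R^\Gamma$ on pairs in $X_\Gamma\times Y$ with support $\Gamma$. At a point with $y=\omega\xi$, its differential has image $\xi^{-1}(Y+\omega X_\Gamma)$. So if the condition fails for $\omega X$, then $(\omega_i)_{i\in\Gamma}$ is a critical value. Sard's theorem finishes the proof. ∎

We use the following theorem of Ax (1971). *If $f_1,\dots,f_n$, $n\ge1$, are complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

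**Lemma 14.** *Let $X$ be non-resonant, and let $Z\subset\mathbb R^m$ be a subspace with $\dim Z_\Gamma\ge\dim X_\Gamma$ for all $\Gamma$. Then, for every $\alpha\in\mathbb R^m$, the set $\{\xi\in X:\cos(\xi+\alpha)\perp Z\}$ is discrete.*

*Proof.* Otherwise, by the curve selection lemma, this analytic set contains a nonconstant analytic arc $\xi(t)$. After changing $\alpha$, we may assume $\xi(0)=0$.

Let $\Gamma=\{i:\xi_i\not\equiv0\}$, and let $Y\subset\mathbb R^\Gamma$ be the smallest rational subspace containing the arc. For small $t\ne0$, $\xi(t)$ has support $\Gamma$. Non-resonance gives
$$\dim(X_\Gamma\cap Y)=\dim X_\Gamma+\dim Y-|\Gamma| .$$
The functions $\xi_i$ generate a field of transcendence degree at most this number.

The functions $\cos(\xi_i+\alpha_i)$, $i\in\Gamma$, satisfy $\dim Z_\Gamma$ independent linear relations, and each $e^{\mathrm i\xi_i}$ is algebraic over them. So the exponentials generate a field of transcendence degree at most $|\Gamma|-\dim X_\Gamma$.

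The two families together therefore have transcendence degree at most $\dim Y$. But $\dim Y\ge1$ of the functions $\mathrm i\xi_i$ are linearly independent over $\mathbb Q$. This contradicts Ax's theorem. ∎

## Appendix B. Proofs Omitted from Section 3

**Proof of Lemma 3.** We may take the weights to be independent standard Gaussians. Rigidity depends only on the shape, so when checking it we identify $W_l$ with $U_l$.

(a) By Wendel (1962), $n$ Gaussian vectors in $\mathbb R^m$ lie in a common half-space through the origin with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)<m)$. Combine this with binomial and chi-square tail bounds, and use the geometric decrease of the widths. With probability at least $1-Ce^{-cn_{D-1}}$:

- all $b_{l,j}>0$, and $W_1$ is onto;
- for $2\le l\le D$, the matrix $W_l$ with any one column removed maps the open positive orthant onto $\mathbb R^{n_l}$. The same then holds for $W_l$ itself.

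On this event, every value of $z_l$ is attained at an input where all lower pre-activations are positive. At such an input, $x\mapsto h_{l-1}$ is a submersion.

Fix $k$ and a neuron $(l,j)$ with $l<D$. Working down from the top, we find a nonempty open set of vectors $z_{l+1}$ for which $z_{l+1},\dots,z_{D-1}$ are positive, $z_{D,k}>0$, and $z_{D,k'}<0$ for $k'\neq k$. On this set, $\partial h_{D,k}/\partial h_{l,j}$ is a polynomial in $z_{l+1}$ and the weights. The polynomial is positive when all its arguments are positive. So for almost all weights we can choose $z_{l+1}$ in the set so that it does not vanish.

Choose a preimage $h_l$ of $z_{l+1}$ whose $j$-th entry is zero and whose other entries are positive. Realizing $z_l=h_l^{1/p}$ as above gives a $k$-kink at $(l,j)$. For the neuron $(D,k)$, realize a vector $z_D$ with $k$-th entry zero and the others negative.

In both cases, the values of $h_{l-1}$ at nearby kinks fill an open subset of the hyperplane $U_l[j,:]^\perp$. Let $\xi$ be a tangent vector annihilated by all the differentials in Definition 2. If $\xi$ vanishes below layer $l$, then $\xi_l[j,:]h_{l-1}=0$ at these kinks. Thus $\xi_l[j,:]$ is parallel to $U_l[j,:]$. It is also tangent to the sphere, so it vanishes. By induction, $\xi=0$.

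(b) Let $a$ be the $k$-th row of $U_2$. Extend the first-layer pre-activations to linear coordinates $\mathsf z_1,\dots,\mathsf z_d$ on $\mathbb R^d$. Write a tangent vector as $\dot a$ together with $\dot{\mathsf z}_j=\sum_iA_{ji}\mathsf z_i$. If it is annihilated at all $k$-kinks, then at the kinks of neuron $(2,k)$,
$$\sum_{j\le n_1}\big(\dot a_j\sigma(\mathsf z_j)+a_j\sigma'(\mathsf z_j)\dot{\mathsf z}_j\big)=0. \tag{6}$$

Given $j_0\le n_1$ and $i\neq j_0$, choose a triple $J\subset\{1,\dots,n_1\}$ that contains $j_0$, avoids $i$, and on which $a$ takes both signs. Consider the surface on which $\sum_{j\in J}a_j\mathsf z_j^p=0$, the pre-activations in $J$ are positive, and the other first-layer pre-activations are negative. For almost all weights, kinks are dense in this surface, so (6) holds on it.

Differentiating in the free coordinate $\mathsf z_i$ gives $\sum_{j\in J}a_jA_{ji}\mathsf z_j^{p-1}=0$. The vectors $(\mathsf z_j^{p-1})_{j\in J}$ fill a cone over a strictly convex arc, so they span $\mathbb R^3$. Hence $A_{j_0i}=0$.

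Each $\dot{\mathsf z}_j$ is therefore a multiple of $\mathsf z_j$, and it vanishes by tangency. Then (6), in the region where all first-layer pre-activations are positive, makes $\dot a$ parallel to $a$. So $\dot a=0$.

Finally, suppose that the base labels are positive and $x_1\ne0$. If $h_D(x_1)\neq0$, then $\mathcal N_0$ is a nonzero linear form in $v$. Given $h_{l-1}(x_1)\ne0$, we have $h_l(x_1)=0$ with probability $2^{-n_l}$. ∎

**Proof of Lemma 5.** For $\|w\|\le1$, the set $I$ splits into a bounded number of intervals with constant activation pattern. On each of them, $\mathcal H$ and $\nabla_w\mathcal H$ are polynomials in $\tau$ with bounded degrees and coefficients. Across the endpoints they are $C^{p-1}$ and $C^{p-2}$, respectively. Integrating by parts $p+1$ and $p$ times gives the two bounds.

The integrand and its $w$-gradient have bounded variation in $\tau$, uniformly in $w$. So Riemann sums $\sum_i\gamma_i\mathcal H(x(\tau_i);\cdot)$ converge to $V_\lambda$ in Lipschitz norm on the unit ball.

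Since $\mathcal H$ is positively homogeneous of degree $p^D$ in $x$, a term $\gamma\mathcal H(x;\cdot)$ of the NCF is produced by $J$ copies of the example $\big((|\gamma|/J)^{1/p^D}x,\ \operatorname{sign}\gamma\big)$. These copies add $\gamma^2\mathcal H(x;\cdot)^2/(2J)$ to $\mathcal Q$. It remains to take $J$ large. ∎

**Proof of Lemma 6.** A $k$-kink of the network is also a kink of its $k$-th subnetwork, so one argument covers both cases.

*Step 1: expansion of the gradient.* Take a cylindrical decomposition of $(u,\tau)$-space adapted to the signs of the pre-activations (Bochnak et al., 1998, Section 2.3). Near any shape outside a closed semialgebraic null set, the activation pattern changes only across the graphs of analytic functions $\tau_1(u)<\dots<\tau_m(u)$. Here $m\le m_0$ for a fixed $m_0$.

Between these graphs, $\mathcal H$ is a polynomial. Across the $i$-th graph it changes by $(\tau-\tau_i(u))^pB_i(\tau,u,c)$, with $B_i$ analytic. Hence $\partial_\tau^{p-1}\partial_u\mathcal H$ jumps by $-p!B_i\,d\tau_i$. Integrating by parts $p+1$ times gives, locally uniformly,
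$$\lambda^{-1/2}\partial_uV_\lambda=\sum_{i=1}^ma_i(u,c)\cos\Big(\lambda\varphi(\tau_i(u))+\frac{p\pi}2\Big)\,\ell_i(u)+O(\lambda^{-1}), \tag{7}$$
where
$$\ell_i=d(\varphi\circ\tau_i),\qquad a_i=-\frac{p!\,\chi(\tau_i)B_i(\tau_i,u,c)}{\varphi'(\tau_i)^{p+1}} .$$

At a $k$-kink that is crossed transversally,
$$B_i=\pm c_k\frac{\partial h_{D,k}}{\partial h_{l,j}}(\partial_\tau z_{l,j})^p,\qquad d\tau_i=-\frac{d_uz_{l,j}}{\partial_\tau z_{l,j}} .$$
Let $u_0$ be the shape of a point of $\mathcal K$, outside the null set above. By the choice of the segments, the forms $\ell_i$ with $a_i\ne0$ span the cotangent space whenever $u$ is near $u_0$ and $c$ has no zero entry. Thus $\ell(u)=(\ell_i(u))_i$ is injective, and multiplication by $a(u,c)$ is injective on its image $X(u)\subset\mathbb R^m$.

*Step 2: choice of $\varphi$.* Let $\varphi'$ range over a small ball about the constant $1$ in the polynomials of degree at most $m_0$. For fixed $u$, the linear map $\varphi'\mapsto(\varphi'(\tau_i(u)))_i$ is onto. By Lemma 13, $X(u)$ is non-resonant for almost every $\varphi'$.

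The resonant pairs $(u,\varphi')$ form a countable union of semialgebraic sets, so Fubini's theorem applies. Fix $\varphi$ such that $X(u)$ is non-resonant for almost every $u$, for the network and for its subnetworks.

The functions $\dim X(u)_\Gamma$ are semialgebraic, so they are locally constant almost everywhere. Since $\pi$ and $\pi_k$ are submersions, the shape $u_0$ of almost every $w_0$ has both properties.

*Step 3: excluding large connected zero sets.* Work in a chart around $u_0$, and put
$$F_{u,c,\alpha}(\xi)=\sum_ia_i(u,c)\cos(\ell_i(u)\xi+\alpha_i)\,\ell_i(u),\qquad\alpha\in(\mathbb R/2\pi\mathbb Z)^m .$$
Call a compact connected subset of the closed unit ball a *crossing* if it contains $0$ and a unit vector. Crossings form a compact family in the Hausdorff metric.

We claim that $u_0$ has a neighborhood $\mathcal O$ such that $F_{u,c,\alpha}$ does not vanish identically on any crossing, whenever $u\in\mathcal O$ and $c$ has no zero entry. Otherwise, take counterexamples with $u\to u_0$. Along a subsequence, the phases, the crossings and the subspaces $a(u,c)X(u)$ all converge. Call the limiting phases $\alpha$ and the limiting subspace $Z$.

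For each $\Gamma$, the subspace $a(u,c)X(u)_\Gamma$ lies in $\mathbb R^\Gamma$ and has dimension $\dim X(u_0)_\Gamma$. Hence $\dim Z_\Gamma\ge\dim X(u_0)_\Gamma$.

Now $F_{u,c,\alpha}(\xi)=0$ exactly when $\cos(\ell(u)\xi+\alpha)\perp a(u,c)X(u)$. So $\cos(\ell(u_0)\xi+\alpha)\perp Z$ on the limiting crossing. This contradicts Lemma 14 and proves the claim.

*Step 4: the inequality.* Fix $(u_1,c_1)$ as in the lemma, and write $F_\alpha=F_{u_1,c_1,\alpha}$. By compactness, there is $\eta_1>0$ such that, for every $\alpha$, every crossing contains a point with $\|F_\alpha\|\ge4\eta_1$. The maps $F_\alpha$ are uniformly Lipschitz. So there is $\eta_2>0$ such that every path from $0$ to the sphere of radius $2$ has length at least $\eta_2$ inside $\{\|F_\alpha\|\ge3\eta_1\}$.

Take $\lambda$ large and a small neighborhood of $(u_1,c_1)$. By (7) and Taylor's formula, whenever $u$ and $c$ are that close to $u_1$ and $c_1$, and $\|\xi\|\le2$,
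$$\big\|\lambda^{-1/2}\partial_uV_\lambda(u+\xi/\lambda,c)-F_\alpha(\xi)\big\|\le\eta_1,\qquad\alpha_i=\lambda\varphi(\tau_i(u))+\frac{p\pi}2 .$$
The phases $\alpha_i$ do not depend on $c$.

Cut the path each time $u$ reaches distance $2/\lambda$ from its value at the previous cut. Each complete piece contributes at least $\eta_1\eta_2/\sqrt\lambda$ to $\int(\|\partial_uV_\lambda\|-\eta_1\sqrt\lambda)_+\|u'\|\,ds$. Counting the pieces gives (3) for a small enough $\eta$. ∎

**Proof of Lemma 7.** Assume that $w_0$ has no zero entry. Since $M$ is a cone, $\bar\theta$ is a time change of the direction of the flow $\dot w=\nabla_M\mathcal N_0$. Rescalings are tangent to $M$, so this flow conserves $b$. It also satisfies
$$\tfrac{d}{dt}\|w\|^2=2L\mathcal N_0,\qquad\dot v_j=g_j\rho_j^p .$$

Suppose first that $\mathcal N_0(w_0)<0$, so that all $b_{l,j}>0$. While $\mathcal N_0\le0$, the norm is bounded and each row has norm at least $\sqrt{b_{l,j}}$. The flow then stays in a compact subset of $M$. But some $g_j$ is nonzero, so $v_j$ moves monotonically at a speed bounded below. Hence $\mathcal N_0$ becomes positive in finite time. In either case, we eventually have $\mathcal N_0(\bar\theta)\ge\nu$ for some $\nu>0$.

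Extend $M$ to an analytic manifold $\bar M$ by allowing $\rho_j\in\mathbb R$. Extend $\mathcal N_0$ to it by the formula $\sum_jg_jv_j\rho_j^p$. On the unit vectors of $\bar M$ with $\mathcal N_0\ge\nu$, some $|\rho_j|$ is bounded below. As in Section 2, all lower scales are then bounded above and below, so this set is compact.

On $\{\rho_j=0\}$, the direction $\partial_{\rho_j}$ is normal to that set and $\partial_{\rho_j}\mathcal N_0=0$. The set is therefore invariant, and the flow cannot reach it in finite time. So $\bar\theta$ exists in $M$ for all time and converges to a critical point in $\bar M$.

Let $m_j$ be the squared norm of the weights of top neuron $j$ at this critical point. Criticality gives $(p+1)g_jc_j=L\mathcal N_0m_j$. If two of the $m_j$ are positive, the transfer in the proof of Lemma 1 has strictly positive second derivative. Such critical points attract a null subset of the unit vectors of each $M$. By Fubini's theorem, they attract a null set of $w_0$.

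For the remaining $w_0$, the limit has one active top neuron $k$, with $g_kc_k>0$. Criticality along the rescalings gives $b=0$. The limit is therefore $q_k(w_0)/\|q_k(w_0)\|$. ∎

**Proof of Lemma 8.** By Lemma 5, $\mathcal N$ and $\mathcal Q$ are bounded on the sphere, uniformly in $\lambda$. On bounded intervals, (4) and (5) then give $\mu\to0$ and $\int\|\theta'\|^2\le C$. Along a subsequence, $\theta$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to a path $\theta_\infty$. It suffices to show that $\theta_\infty=\bar\theta$.

Suppose that the two paths agree on $[0,s_0]$. Take a short interval after $s_0$ on which $\theta_\infty$ stays in $\Omega$, with shape in a small neighborhood of $\pi(w_0)$ contained in $\mathcal O$.

Let $Y$ be a smooth vector field tangent to the fibers of $\pi$. Since $V_\lambda$ is linear in $c$, Lemma 5 gives $\partial_YV_\lambda=O(\lambda^{-1/2})$ on compact subsets of $\Omega$. Passing to the limit in (4), we obtain
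$$\theta_\infty'\cdot Y=\partial_Y\big(\mathcal N_0/\|w\|^L\big)(\theta_\infty)\quad\text{almost everywhere.} \tag{8}$$

In particular, $v_j'=g_j(u)\rho_j^p-L\mathcal N_0v_j$ along $\theta_\infty$. If $g_j\ne0$ near $\pi(w_0)$, the zeros of $v_j$ are therefore isolated. If $g_j$ vanishes near $\pi(w_0)$, then $v_j$ solves a linear equation from $s=0$ and has no zeros. So, apart from isolated times, $c$ has no zero entry.

Near any other time, Lemma 6 applies to $\theta$ for large $\lambda$. By (4), Euler's identity and Lemma 5,
$$\|\nabla V_\lambda(\theta)\|\le\|\theta'\|+C\qquad\text{as long as }\mu\text{ is bounded.} \tag{9}$$
Also $\|u'\|\le C\|\theta'\|$. For large $\lambda$, the integrand in (3) is therefore at most $C\|\theta'\|^2$, and the shape moves by $O(\lambda^{-1/2})$.

It follows that the shape of $\theta_\infty$ is locally constant away from isolated times. By continuity, it is constant on the whole interval. Then (8) is the equation of the constrained flow on $M$. Uniqueness extends the agreement beyond $s_0$, and hence to all times. ∎

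**Proof of Lemma 9.** Both $\mathcal N_0(\bar w)$ and $\mathcal Q_0(\bar w)$ are positive. Fix $\nu\in(0,1)$ such that $2\nu\le\mathcal N,\mathcal Q\le1/\nu$ on all small caps $B$, for large $\lambda$. Put $\mu_0=\nu^2/2$, $r_0=\mu_0^{1/L}$ and $\zeta=\|\theta-\theta^{(k)}\|$. The function
$$\Phi(\theta)=\|\pi_k(\theta)-\pi_k(w_0)\|+\|b(\theta)\|+\zeta$$
is continuous on $B$. By uniqueness of the balanced rescaling, it vanishes only at $\bar w$. Let $\Phi_0>0$ be its minimum on the boundary of $B$.

Choose $S$ such that $\bar\theta(S)$ is interior to $B$ and $\Phi(\bar\theta(S))<\nu^2\Phi_0/2$. By Lemma 8, the same eventually holds for $\theta(S)$, and $\mu<\mu_0$ on $[0,S]$. By (4), $r\le C\delta$ on $[0,S]$. The estimates below hold from $S$ until $\theta$ first reaches the boundary of $B$.

*Energy.* In a first phase, lasting until $\mu=\mu_0$, we have $\mathcal N-2\mu\mathcal Q\ge\nu$. If $\delta=0$, this is the only phase. If $\delta>0$, then $\mu$ increases and $\dot r\ge L\nu r^{L-1}$. In both cases the first identity in (5) bounds $\int\|\theta'\|^2$.

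In the second phase, $\mu E\ge\mu_0\nu$, because $\mu E$ is nondecreasing. This gives the stated drop in the loss, and it forces $\mu_0\nu^2\le\mu\le\nu^{-2}$. The inequality in (5) again bounds the integral. So $\int\|\theta'\|^2\le C$ over both phases, however long they last.

*Balance.* Conservation of $b(w)$ gives $b(\theta)'=-2L(\mathcal N-2\mu\mathcal Q)b(\theta)$. Thus $\|b(\theta)\|$ does not increase in the first phase. In the second phase it is multiplied by $(\mu_0/\mu)^{2/L}\le\nu^{-2}$.

*The other top neurons.* This step is needed only if $n_D>1$. Let $\hat\theta$ be $\theta$ with top neuron $k$ removed. The output of $\hat\theta$ is homogeneous of degree $p+1$ in the weights of the remaining top neurons. The uniform bounds on $\mathcal N$ and $\mathcal Q$ therefore give
$$|\mathcal N(\hat\theta)|\le C\zeta^{p+1},\qquad\Big|\sum_i\mathcal H(x_i;\theta)\mathcal H(x_i;\hat\theta)\Big|\le2\sqrt{\mathcal Q(\theta)\mathcal Q(\hat\theta)}\le C\zeta^{p+1}.$$
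Euler's identity in those weights now yields
$$\big|\zeta'+L(\mathcal N-2\mu\mathcal Q)\zeta\big|\le C_1\zeta^p, \tag{10}$$
where $C_1$ depends on neither $\lambda$ nor $B$.

Take $B$ so small that $C_1\zeta^{p-1}\le\nu$ on it. In the first phase, $\zeta'\le-\nu\zeta$, and so $\int C_1\zeta^{p-1}ds\le1$. For $\delta>0$, (10) then shows that $r\zeta=\|w-w^{(k)}\|$ grows at most by a factor $e$. In the second phase, (10) gives $|\frac d{dt}(r\zeta)|\le C(r\zeta)^p$. Hence $r\zeta\le C\delta$ until time $T_\delta+\delta^{1-p}/C$, after enlarging $C$.

*Shape.* Apply Lemma 6 to the $k$-th subnetwork at $\bar w$, and let $B$ lie over the resulting neighborhood. Now $V_\lambda(\theta)-V_\lambda(\theta^{(k)})$ is linear in the output weights of the other top neurons. By Lemma 5, its gradient in the weights of the subnetwork is at most $C\sqrt\lambda\,\zeta$. With (9), the gradient for the subnetwork satisfies
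$$\|\partial_uV_\lambda\|\le C_2\big(\|\theta'\|+1+\sqrt\lambda\,\zeta\big),$$
where $C_2$ is uniform over small caps.

Take $B$ so small that $C_2\zeta\le\eta/2$. For large $\lambda$, the integrand in (3) is then at most $C\|\theta'\|^2$. By the energy bound, $\pi_k(\theta)$ moves by $O(\lambda^{-1/2})$.

*Conclusion.* In the time range of the lemma, these estimates give
$$\Phi(\theta(s))\le\nu^{-2}\Phi(\theta(S))+O(\delta+\lambda^{-1/2})<\Phi_0 .$$
So $\theta$ does not reach the boundary of $B$, and all the estimates hold throughout that range. ∎

**Proof of Lemma 10.** Work first with the subnetwork. Suppose that a tangent vector $(\xi,\dot c)$ at $\bar w$ annihilates $\mathcal H(x;\cdot)$ for every $x$. Across a kink, the $(p-1)$-th transversal derivative of this variation jumps by a nonzero multiple of $d_uz_{l,j}(\xi)$. Rigidity gives $\xi=0$, and then $\dot c=0$.

Finitely many inputs therefore suffice to make the differential of $(u,c)\mapsto(\mathcal H(x_i))_i$ injective near $\bar w$. On an open cone about $\bar w$, the only directions annihilating all $\mathcal H(x_i;\cdot)$ are thus the rescalings $\Lambda w$, where $\Lambda$ is a diagonal generator.

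Let $\mathcal N_\gamma$ be the perturbed NCF. On this cone, consider the $C^1$ map $G(w,\gamma)=\nabla\mathcal N_\gamma(w)-w$. At a zero of $G$, let $\xi$ be orthogonal to the image of $dG$. Varying $\gamma$ shows that $\xi=\Lambda w$. Varying $w$ shows that $\nabla^2\mathcal N_\gamma\xi=\xi$.

On the other hand, differentiating the invariance $\nabla\mathcal N_\gamma(w)^\top\Lambda w=0$ gives $\nabla^2\mathcal N_\gamma\xi=-\Lambda\nabla\mathcal N_\gamma=-\xi$. Hence $\xi=0$, and $G^{-1}(0)$ is a $C^1$ manifold of the same dimension as $\gamma$. By Sard's theorem for its projection to $\gamma$, for almost every $\gamma$ the matrix $\nabla^2\mathcal N_\gamma-I$ is nonsingular at all zeros of $G(\cdot,\gamma)$.

A positive KKT point $w_*$ has a positive multiple that is a zero of $G$. So $\nabla^2\mathcal N_\gamma(w_*)-L\mathcal N_\gamma(w_*)I$ is nonsingular on the subnetwork. The other top neurons enter to order $p+1\ge4$, so their rows and columns of $\nabla^2\mathcal N_\gamma(w_*)$ vanish. The full matrix is therefore nonsingular as well. It has $w_*$ as an eigenvector, so its restriction to $w_*^\perp$, which is the Hessian on the sphere, is nonsingular. ∎

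## Appendix C. Proofs Omitted from Section 4

**Proof of Corollary 11.** Conservation gives $b(\psi(t,\delta w_0))=\delta^2b(w_0)$, so limiting paths are balanced. By Lemma 1 and the preservation of inactive neurons, they have at most one active top neuron. That neuron is active at $\mathbf p^*$, since $\mathcal L(\mathbf p^*)<\mathcal L(0)$.

(a) Delete the inactive top neurons. Near a kink, there is an input $x$ with $\mathcal H(x;q)\ne0$. Take $(x,\mathcal H(x;q))$ as the only base example. Then $q/\|q\|$ is admissible, and $q_1(q/\|q\|)=q$.

Apply Theorem 4 with $\mathbb P$ uniform on a small cap about $q/\|q\|$. It gives a positive second-order KKT point whose limiting path ends arbitrarily close to $q$. Now restore the deleted neurons with zero weights. Their rows and columns of $\nabla^2\mathcal N$ vanish, so the KKT point stays second-order. Their weights stay zero under gradient flow, so the limiting path is unchanged.

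(b) Perturb the incoming row $a$ of the active top neuron so that it has no zero entry and at least two entries of each sign. The four inactive neurons make this possible. Perturb the other weights of the subnetwork so that they are all nonzero, $\|W_1[j,:]\|^2=pa_j^2$, and $pv_k^2=\|a\|^2$.

The result is balanced and arbitrarily close to $q$. By Lemma 3(b) and the continuity of the balanced rescaling, a further small perturbation makes it rigid. Now apply (a). ∎

**Proof of Theorem 12.** We check that Lemmata 5–9 hold for $p=1$, $n_D=1$ and $\delta>0$.

In Lemma 5, compute $\nabla_w\mathcal H$ with $\sigma'(0)=0$. For each $\tau$ this is the true gradient at almost every $w$, and it has uniformly bounded variation in $\tau$. The Lipschitz bounds follow as before.

The proof of Lemma 6 is unchanged, and the decomposition in Step 1 shows that $V_\lambda$ is smooth over $\mathcal O$. In Lemma 7, $\mathcal N_0\ge\nu$ bounds $\rho_1$ below. The arguments about $\{\rho_j=0\}$ and about competing top neurons are therefore not needed.

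Lemmata 8 and 9 use the flow only through the following three facts.

1. For the radial field, the rescalings, and every smooth field $Y$ tangent to the fibers of $\pi$, we have $\dot w\cdot Y=-\partial_Y\mathcal L$. This still holds, because $\partial_Y\mathcal L$ is continuous by homogeneity and (1), so the identity passes from gradients to Clarke subgradients. It gives the equation for $\mu$, the conservation of $b$, and (8).
2. The relations (5) follow from the equation for $\mu$ and from $\frac d{dt}\mathcal L=-\|\dot w\|^2$. The latter holds almost everywhere along subgradient trajectories of locally Lipschitz semialgebraic functions (Davis et al., 2020).
3. The bound (9) holds over $\mathcal O$, because $V_\lambda$ is smooth there, while $\mathcal N-V_\lambda$ and $\mathcal Q$ are uniformly Lipschitz on bounded sets.

The covering argument in the proof of Theorem 4 now gives the bound on the shape, and it gives $\theta\in B$ for all $s\ge S$. By the equation for $\mu$ in (4), every limit point of $\mu$ lies between the minimum and the maximum of $\mathcal N/2\mathcal Q$ on $B$. Taking $B$ small and $\lambda$ large gives the second claim. ∎
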